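# Discrete time networks of spiking neurons

Claude

*Autonomous unpublished manuscript*

## Eventual periodicity for all parameters, and sharp estimates near the edge of chaos.

**Abstract.** Cessac showed that the discrete time leaky integrate and fire network with reset to zero and constant currents is generically periodic. We remove the genericity assumption. For all weights and currents, a bounded set of initial conditions produces finitely many raster plots, all eventually periodic, and the $\omega$-limit set is finite. If this set is at distance $d>0$ from the threshold, it has at most $(m+1)^N$ points, where $N$ is the number of neurons and $m$ is of order $\log(1/d)$. This bound is asymptotically attained, and the previous one was exponential in $Nm$. The closure of the set of parameters with $d=0$ lies in countably many hyperplanes. We then consider random networks whose neurons have independent parameters, subject to a density bound and an exponential moment bound. Gaussian synapses are included. The expected size of the $\omega$-limit set is at most $e^{O(N)}$, and the probability that $d<\epsilon$ is at most $e^{O(N)}\epsilon\log(1/\epsilon)$ for small $\epsilon$. In this class neither the exponential factor nor the logarithm can be removed.

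---

An integrate and fire network loses information in two ways. The leak gradually damps differences between membrane potentials, and the reset erases them at once. The leak makes the network a piecewise contraction, and the known description of its dynamics resembles that of other piecewise contractions. This paper shows that the reset forces a much more rigid behaviour.

We study the model of Soula, Beslon and Mazet [13], known as the BMS model. Its analysis is due to Cessac [2] and is organized around the distance $d$ from the $\omega$-limit set $\Omega$ to the firing threshold. If $d>0$, then $\Omega$ is a finite union of periodic orbits [2, Th. 1]. The bound given there for its cardinality is $2^{N\log d/\log\gamma}$, where $\gamma$ is the leak rate. The main theorem [2, Th. 3] states that the set of parameters with $d=0$, the "edge of chaos", is negligible in category and in measure. On that set, periodicity is obtained under an additional assumption on firing times [2, Th. 2]. Cessac and Viéville [3] extended this picture to conductance based synapses. Three questions remain.

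* Can a raster plot be aperiodic at the edge of chaos?
* How fast can periods grow as $d\to0$?
* How likely is a small value of $d$, or a long period, and how does this depend on $N$?

Later work on general piecewise contractions does not settle them. An attractor disjoint from the discontinuities is finite [1]. On the interval, asymptotic periodicity holds for almost all parameters [12], and in affine one-parameter families outside a set of Hausdorff dimension zero [5]. In higher dimension, Jain and Liverani [7] prove topological genericity, and Gaivão and Pires [6] prove almost sure periodicity in suitable families. These two theorems require injective branches, which the reset excludes. In that generality exceptional parameters cannot be avoided, since contracted rotations can have Cantor attractors [8].

Sections 1 and 2 set up the model. In section 3 we prove that raster plots are eventually periodic for **every** choice of weights and constant currents (Theorem 1). We replace the bound of [2], a power of $1/d$, by an asymptotically optimal power of $\log(1/d)$ (Theorem 2), and we confine the edge of chaos to countably many hyperplanes (Theorem 3). Section 4 contains the quantitative form of Cessac's genericity theorem, for the random networks of section 1.2 (Theorem 4), together with matching lower bounds (Theorem 5).

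**Warning.** The proofs use the exact reset to zero and the absence of synaptic memory. We make no claim about reset by subtraction or about the conductance based models of [3]. No theorem of [2] is used in the proofs.

## 1 General context.

### 1.1 Model definition.

Fix $N\ge1$, a threshold $\theta>0$ and a leak rate $0<\gamma<1$. Put $I_*=(1-\gamma)\theta$. The parameter $\lambda=(W,I)\in\mathbb R^{N^2+N}$ consists of the synaptic weights $W_{ij}$ and the external currents $I_i$. We call $(W_{i1},\dots,W_{iN},I_i)$ the *$i$-th row* of $\lambda$.

Let $Z(x)=1$ if $x\ge\theta$ and $Z(x)=0$ otherwise. On vectors, $Z$ acts coordinatewise. For a *spiking pattern* $z\in\Lambda=\{0,1\}^N$ put $J_i(z)=I_i+\sum_jW_{ij}z_j$. The dynamics on $\mathbb R^N$ is $V(t+1)=F(V(t))$, where

$$F_i(V)=\gamma\,(1-Z(V_i))\,V_i+J_i(Z(V)).\tag{1}$$

The *raster* of $V=V(0)$ is the sequence $\eta(t)=Z(V(t))$, $t\ge0$. Neuron $i$ *fires* at time $t$ if $\eta_i(t)=1$. Its first firing time is $\tau_i(V)\in\{0,1,\dots,\infty\}$. We write $\mathcal R(B)$ for the set of rasters of the points of $B\subset\mathbb R^N$.

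Denote by $\eta[s,t)$ the word $\eta(s)\dots\eta(t-1)$. For a word $w=w_0\dots w_{n-1}$ over $\Lambda$, put

$$U_i(w)=\sum_{k=0}^{n-1}\gamma^{n-1-k}J_i(w_k).$$

For fixed $w$, this is a linear function of row $i$ alone. If $s<t$ and neuron $i$ does not fire strictly between $s$ and $t$, iterating (1) gives

$$V_i(t)=\gamma^{t-s}(1-\eta_i(s))V_i(s)+U_i(\eta[s,t)).\tag{2}$$

Finally, let $A=\max_{z\in\Lambda}\sum_i|J_i(z)|$.

### 1.2 Random networks.

The upper bounds of section 4 concern a random $\lambda$ satisfying the following hypotheses, with constants $\rho>0$ and $a\ge\theta$.

**(H1)** The rows are independent, and $\mathbb P(U_i(w)\in\Delta)\le\rho|\Delta|$ for every $i$, every nonempty word $w$ and every interval $\Delta\subset[I_*,\infty)$.

**(H2)** $\mathbb E\,e^{A/a}\le e^N$.

**Examples.**

1. *Arbitrary synapses and random currents.* Let $W$ be fixed, or random with independent rows. Let the $I_i$ be independent of each other and of $W$, with densities at most $\rho$. Suppose that $|I_i|+\sum_j|W_{ij}|\le a$ for all $i$. The coefficient of $I_i$ in $U_i(w)$ is at least $1$, which gives (H1). The bound $A\le aN$ gives (H2).

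2. *Gaussian synapses.* Let $I=0$ and let the $W_{ij}$ be independent centered Gaussians of variance $\sigma^2/N$, with $\sigma>0$. This is the ensemble simulated in [2]. Each $U_i(w)$ is zero or a centered Gaussian. Whatever its variance, a centered Gaussian has density at most $1/(y\sqrt{2\pi e})$ at $y>0$. So (H1) holds with $\rho=1/(4I_*)$. Next, $A$ is the maximum of the $4^N$ variables $\sum_{i,j}s_iW_{ij}z_j$, with $s\in\{\pm1\}^N$ and $z\in\Lambda$, each of variance at most $N\sigma^2$. Hence $\mathbb Ee^{A/\sigma}\le4^Ne^{N/2}\le e^{2N}$. By Jensen's inequality, (H2) holds with $a=\max(\theta,2\sigma)$. Neither constant depends on $N$.

## 2 Preliminary results.

### 2.1 Phase space.

By (1), $\|F(V)\|_1\le\gamma\|V\|_1+A$. Thus every centered $\ell^1$-ball of radius at least $A/(1-\gamma)$ is forward invariant, and every orbit eventually enters

$$\mathcal B=\Big\{V:\ \|V\|_1\le\frac A{1-\gamma}+2\theta\Big\}.$$

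We set $R=\#\mathcal R(\mathcal B)$.

### 2.2 Muting a neuron.

Let $F^{(i)}$ be the network obtained by replacing row $i$ by zero. We denote its associated quantities by $A^{(i)}$, $\mathcal B^{(i)}$ and $R^{(i)}$. They do not depend on row $i$ of $\lambda$.

**Lemma 1.** *Consider an orbit of $F$, with raster $\eta$, along which neuron $i$ does not fire strictly between times $s$ and $t>s$. Let $V'$ satisfy $V'_j=V_j(s)$ for $j\ne i$ and $Z(V'_i)=\eta_i(s)$. Then the $F^{(i)}$-raster of $V'$ begins with $\eta[s,t)$.*

*Proof.* Since $\theta>0$, we have $F^{(i)}_i(X)<\theta$ for every $X$. So under $F^{(i)}$ neuron $i$ fires at no positive time, and its first $t-s$ firing states are the required ones. The other neurons obey the same equations in both networks. By induction on time, their potentials agree during these $t-s$ steps. ∎

### 2.3 First firing times.

**Lemma 2.** *The first $n$ patterns of the raster of $V$ are determined by the numbers $\min(\tau_i(V),n)$, $1\le i\le N$. Hence at most $(n+1)^N$ words of length $n$ begin a raster, and $(\tau_1,\dots,\tau_N)$ determines the whole raster.*

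*Proof.* Suppose that $t<n$ and that $\eta[0,t)$ has been determined. The given numbers tell us whether $\tau_i>t$, $\tau_i=t$ or $\tau_i<t$. In the first two cases $\eta_i(t)$ is $0$ and $1$ respectively. In the third case, the last firing time $s<t$ of neuron $i$ can be read from $\eta[0,t)$, and (2) gives $\eta_i(t)=Z(U_i(\eta[s,t)))$. ∎

**Remark.** Lima and Ugalde [9] obtained polynomial bounds on the number of words for regulatory networks, under a coordinatewise injectivity assumption. Here the bound comes from the reset.

## 3 Asymptotic dynamics.

### 3.1 The $\omega$-limit set.

Let $\Omega$ be the union of the $\omega$-limit sets of all points of $\mathbb R^N$, and let

$$d=\inf_{V\in\Omega}\ \min_i|V_i-\theta|.$$

Following the use of global orbits in [4] and [2], associate with each $\eta\in\Lambda^{\mathbb Z}$ the potentials

$$V_i^\eta(t)=\sum_{k\ge1}\gamma^{k-1}J_i(\eta(t-k))\prod_{l=1}^{k-1}(1-\eta_i(t-l)).\tag{3}$$

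They satisfy $\|V^\eta(t)\|_1\le A/(1-\gamma)$ and

$$V^\eta_i(t+1)=\gamma(1-\eta_i(t))V_i^\eta(t)+J_i(\eta(t)).\tag{4}$$

They are linear in $\lambda$ and jointly continuous in $(\lambda,\eta)$, for the product topology on $\Lambda^{\mathbb Z}$. Changing every entry of $\lambda$ by less than $r$ changes every $V_i^\eta(t)$ by less than $(N+1)r/(1-\gamma)$.

**Definition.** A periodic sequence $\eta\in\Lambda^{\mathbb Z}$ is *realizable* if each neuron $i$ is of one of the following two types.

(a) $Z(V_i^\eta(t))=\eta_i(t)$ for all $t$.

(b) $\eta_i(t)=0$ for all $t$, and $\max_tV_i^\eta(t)=\theta$.

If all neurons are of type (a), then $V^\eta$ is a periodic orbit of $F$ with the same minimal period as $\eta$. Type (b) corresponds to the ghost orbits of [2].

### 3.2 Structure of $\Omega$ for all parameters.

**Theorem 1.** *For every $\lambda\in\mathbb R^{N^2+N}$ the following hold.*

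1. *$\mathcal R(B)$ is finite for every bounded set $B$. Every raster is eventually periodic. For rasters in $\mathcal R(\mathcal B)$, the sum of the transient and the period is at most $R$.*
2. *Every orbit satisfies $\|V(t)-V^\eta(t)\|=O(\gamma^t)$ for some realizable $\eta$. Moreover $\Omega=\{V^\eta(0):\eta\text{ realizable}\}$, and $\#\Omega\le R$.*

*Proof.* Suppose first that the finiteness assertion holds for a given network. The rasters issued from an invariant ball then form a finite set that the shift maps into itself. This gives the rest of item 1 for that network.

We prove finiteness by induction on the number of nonzero rows. By Lemma 2, it suffices to bound the finite values of each $\tau_i$ on $B$. If row $i$ is zero, then $\tau_i\in\{0,\infty\}$. This also starts the induction.

Suppose that row $i$ is nonzero. By induction, the points of $B$ have finitely many $F^{(i)}$-rasters, all eventually periodic. Fix one of them, $\zeta$, with $\zeta(t+p)=\zeta(t)$ for $t\ge T$. Consider $V\in B$ whose $F^{(i)}$-raster is $\zeta$ and whose first firing time $\tau=\tau_i(V)$ under $F$ satisfies $T+p\le\tau<\infty$. Put

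$$y(t)=\gamma^tV_i+U_i(\zeta[0,t)),$$

where $U_i$ uses the original row $i$. We have $|y(t)|\le M$ for a constant $M$ depending only on $B$, $\gamma$ and $\lambda$. By Lemma 1 and (2), $V_i(t)=y(t)$ for $t\le\tau$.

Write $\tau=s+(k+1)p$ with $T\le s<T+p$ and $k\ge0$. Let $c=U_i(\zeta[s,s+p))/(1-\gamma^p)$. Periodicity of $\zeta$ gives

$$y(s+lp)=c+\gamma^{lp}(y(s)-c),\qquad l\ge0.$$

In particular $\theta\le y(\tau)=\gamma^py(\tau-p)+(1-\gamma^p)c$. Since $y(\tau-p)<\theta$, this forces $c>\theta$. Therefore

$$0<c-\theta<c-y(\tau-p)=\gamma^{kp}(c-y(s))\le\gamma^{kp}(c+M).$$

The number $c$ depends only on $(\zeta,s)$, which ranges over a finite set. So $k$, and hence $\tau$, is bounded. This proves item 1.

For item 2, take an orbit, and let $\eta\in\Lambda^{\mathbb Z}$ be the periodic sequence that agrees with its raster at large times. At those times, by (1) and (4), each step multiplies $V_i(t)-V_i^\eta(t)$ by $\gamma(1-\eta_i(t))$. This gives the convergence. If neuron $i$ fires in $\eta$, the difference eventually vanishes, so $i$ is of type (a). Otherwise, passing to the limit in $V_i(t)<\theta$ gives $V_i^\eta\le\theta$, so $i$ is of type (a) or (b). Thus $\eta$ is realizable. So are its shifts, and hence $\Omega\subset\{V^\eta(0):\eta\text{ realizable}\}$.

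Conversely, let $\eta$ be realizable. Subtract $\theta/N$ from the coordinates of $V^\eta(0)$ of type (b), which gives a point $V\in\mathcal B$. By induction on $t$, we have $V_i(t)=V_i^\eta(t)$ for type (a) and $V_i(t)=V_i^\eta(t)-\gamma^t\theta/N<\theta$ for type (b). So the raster of $V$ is $(\eta(t))_{t\ge0}$, and $V^\eta(0)\in\Omega$. Distinct periodic sequences give distinct rasters, so $\#\Omega\le R$. ∎

**Remark.** In [2], initial conditions are restricted to an invariant cube containing all periodic orbits. Our $\Omega$ contains the set considered there, and the examples used for our lower bounds on periods and probabilities are periodic orbits of $F$. These estimates therefore hold with either convention.

### 3.3 Maximal period.

Put $V_{\min}=\min\big(0,\min_{i,z}J_i(z)\big)/(1-\gamma)$ and $D=\theta-V_{\min}$. By (3), all coordinates of points of $\Omega$ are at least $V_{\min}$.

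**Theorem 2.** *Suppose that $d>0$, and let $m$ be the least positive integer with $\gamma^mD\le2d$. Then $\Omega$ is a union of periodic orbits of $F$, and*

$$\#\Omega\le(m+1)^N.$$

*For every $N,\gamma,\theta$ there is a sequence of networks with $m\to\infty$, each having a periodic orbit of period $(1-o(1))(m+1)^N$.*

*Proof.* Since $d>0$, type (b) does not occur, so $\Omega$ is a union of periodic orbits.

Let $X,Y\in\Omega$ have the same first $m$ patterns. If neuron $i$ fires at time $0$, the $i$-th coordinates of the two orbits agree at times $1,\dots,m$. Otherwise $|X_i-Y_i|<D$. Hence

$$\|F^mX-F^mY\|_\infty<\gamma^mD\le2d.$$

Two points of $\Omega$ at distance less than $2d$ have the same pattern, so $F$ multiplies their distance by at most $\gamma$. It follows that $\|F^tX-F^tY\|_\infty\to0$. Both points are periodic, so $X=Y$. Lemma 2 now gives the bound.

For optimality, let $p_i=(k+i)N!+1$ with $k\ge1$. A prime dividing both $p_i$ and $p_j$, with $i\ne j$, would divide $(j-i)N!$, hence $N!$, which is impossible. So the $p_i$ are pairwise coprime. Define $\lambda_k$ by

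$$W=0,\qquad I_i=\frac{I_*}{1-\gamma^{p_i-1/2}}.\tag{5}$$

At $t$ steps after a spike, and up to the next spike,

$$V_i-\theta=\theta\,\frac{\gamma^{p_i-1/2}-\gamma^t}{1-\gamma^{p_i-1/2}}.$$

So neuron $i$ fires every $p_i$ steps. It eventually enters this cycle from any initial condition, because $I_i>I_*$. Consequently

$$d\ge d_k:=\theta(1-\sqrt\gamma)\gamma^{p_N}.$$

Since $D=\theta$, we get $m\le p_N+O(1)$. The network has an orbit of period $\prod_ip_i=(1-o(1))p_N^N$ as $k\to\infty$. Together with the upper bound, this proves the claim. ∎

### 3.4 The edge of chaos.

Say that $\eta\in\Lambda^{\mathbb Z}$ has a *periodic remote past* if, for some $p\ge1$ and $t_0$, we have $\eta(t-p)=\eta(t)$ for all $t\le t_0$. Let $\mathcal H$ be the union of the sets $\{\lambda:V_i^\eta(0)=\theta\}$ over all $i$ and all such $\eta$. Each of these sets is an affine hyperplane, since the coefficient of $I_i$ in (3) is at least $1$. There are countably many, since $V^\eta(0)$ depends only on $(\eta(t))_{t<0}$.

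**Theorem 3.** *Every $\lambda\notin\mathcal H$ has a neighbourhood on which $d$ is bounded below by a positive constant and the set of realizable sequences is constant. In particular, the closure of $\{d=0\}$ is contained in $\mathcal H$. This closure is nowhere dense, and its Hausdorff dimension is exactly $N^2+N-1$.*

*Proof.* Let $\Sigma_\lambda$ be the set of $\eta\in\Lambda^{\mathbb Z}$ such that

$$(2\eta_i(t)-1)(V_i^\eta(t)-\theta)\ge0\quad\text{for all }i,t.$$

It is shift invariant and contains the realizable sequences. Fix $\lambda\notin\mathcal H$ and $\eta\in\Sigma_\lambda$. We first show that all these inequalities are strict.

Let $\mathcal N$ be the set of neurons that fire in $\eta$ at arbitrarily negative times. Choose $t_0$ such that no other neuron fires at a time $t\le t_0$. For $i\in\mathcal N$, the sum (3) is finite, and it is unchanged if the sufficiently remote past of $\eta$ is replaced by zeros. Since $\lambda\notin\mathcal H$, we get $V_i^\eta(t)\ne\theta$. Hence $Z(V_i^\eta(t))=\eta_i(t)$ for $i\in\mathcal N$.

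Define $X_i(t)=V_i^\eta(t)$ for $i\in\mathcal N$, and $X_i(t)=0$ otherwise. Then $Z(X(t))=\eta(t)$ for $t\le t_0$. Moreover $(X(t))_{t\le t_0}$ is a bounded backward orbit of the network in which all neurons outside $\mathcal N$ are muted. By Theorem 1, the rasters $\zeta^t$ of the points $X(t)$ in that network form a finite set. The shift sends $\zeta^{t-1}$ to $\zeta^t$.

Some raster occurs for infinitely many $t\le t_0$. It is therefore periodic, say of period $p$, and every $\zeta^t$ is one of its shifts. Thus $\eta(t-p)=\eta(t)$ for $t\le t_0$. All shifts of $\eta$ have a periodic remote past, so $V_i^\eta(t)\ne\theta$ for all $i$ and $t$.

Next, there are $\delta>0$ and a neighbourhood of $\lambda$ such that, for $\lambda'$ in this neighbourhood and $\eta\in\Sigma_{\lambda'}$, all potentials (3) computed with $\lambda'$ are at distance at least $\delta$ from $\theta$. Otherwise, by shift invariance and compactness, we could find an index $i$ and sequences $\lambda_n\to\lambda$ and $\eta_n\to\eta$, with $\eta_n\in\Sigma_{\lambda_n}$, along which the $i$-th potential at time $0$ tends to $\theta$. By continuity we would have $\eta\in\Sigma_\lambda$ and $V_i^\eta(0)=\theta$, which has been excluded.

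Thus $d\ge\delta$ on this neighbourhood, and the realizable sequences of $\lambda'$ are exactly the periodic elements of $\Sigma_{\lambda'}$. Shrink the neighbourhood so that the potentials (3) for $\lambda'$ and $\lambda$ differ by less than $\delta$, uniformly in $\eta$. Then $\Sigma_{\lambda'}=\Sigma_\lambda$.

A closed subset of $\mathcal H$ has measure zero, hence is nowhere dense, and has dimension at most $N^2+N-1$. Finally, suppose that $I_1=I_*$ and $I_j<I_*$ for $j\ge2$. For every $W$, the zero sequence is then realizable with neuron $1$ of type (b), so $d=0$. This gives the lower bound on the dimension. ∎

## 4 Counting spiking sequences in random networks.

The occurrence of a given word at the start of a raster issued from a cube or from $\mathcal B$ is a semialgebraic condition on $\lambda$. So is the realizability of a given periodic sequence. All quantities below are therefore measurable.

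### 4.1 Quantitative genericity.

**Theorem 4.** *Assume (H1) and (H2), and put*

$$K=\frac{27}{1-\gamma}\Big(1+\frac{2a\rho}{1-\gamma}\Big).$$

*There is a constant $C$, depending only on $\gamma,\theta,\rho,a$, such that:*

1. $\mathbb E\,\#\Omega\le\mathbb E\,R\le K^N$;
2. $\mathbb P(d<\epsilon\theta)\le CNK^N\,\epsilon\log(1/\epsilon)$ *for* $0<\epsilon\le\gamma/2$;
3. $\mathbb P(\#\Omega>n)\le CNK^N\,\gamma^{\,n^{1/N}/3}$ *for* $n\ge1$.

The difficulty is that the raster depends on the random parameters, so (H1) cannot be applied to it directly. However, row $i$ has no influence on the other neurons until neuron $i$ fires. The following lemma exploits this.

**Lemma 3.** *Assume (H1). For every fixed cube $Q=\prod_i[b_i,b_i+1/\rho]$,*

$$\big(\mathbb E\,[\#\mathcal R(Q)]^2\big)^{1/2}\le\Big(\frac3{1-\gamma}\Big)^N.$$

Its proof describes each raster by a short code and then reveals the rows one at a time, in the spirit of the witness arguments of smoothed analysis [10]. Item 2 combines a count of words with a small-interval estimate, as in [6]. We count words in the muted network and average over the missing row, a step analogous to Wegner's estimate [14].

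*Proof of Theorem 4.* **Item 1.** Tile $\mathbb R^N$ by the cubes $Q_k=\rho^{-1}(k+[0,1]^N)$, $k\in\mathbb Z^N$. The least $\ell^1$-norm on $Q_k$ is $\rho^{-1}\sum_i\bar k_i$, where $\bar k_i=\max(k_i,-k_i-1)$. As $k_i$ runs over $\mathbb Z$, $\bar k_i$ takes each nonnegative integer value twice.

Put $\beta=(1-\gamma)/(2a\rho)$. Markov's inequality, (H2) and $a\ge\theta$ give

$$\mathbb P(Q_k\cap\mathcal B\ne\emptyset)=\mathbb P\Big(A\ge(1-\gamma)\big(\rho^{-1}\textstyle\sum_i\bar k_i-2\theta\big)\Big)\le e^{3N}e^{-2\beta\sum_i\bar k_i}.$$

Now $R\le\sum_k\#\mathcal R(Q_k)\,\mathbf 1\{Q_k\cap\mathcal B\ne\emptyset\}$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\mathbb ER\le\Big(\frac3{1-\gamma}\cdot\frac{2e^{3/2}}{1-e^{-\beta}}\Big)^N\le K^N.$$

The last step uses $2e^{3/2}<9$ and $(1-e^{-\beta})^{-1}\le1+1/\beta$. Theorem 1 gives $\#\Omega\le R$.

**Item 2.** A zero row satisfies (H1), because $0<I_*$. Also $A^{(i)}\le A$. So item 1 applies to $F^{(i)}$ and gives $\mathbb ER^{(i)}\le K^N$.

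Let $L$ be the least integer with $\gamma^L\le\epsilon^2$. Since $\epsilon\le\gamma$, we have $L\le3\log(1/\epsilon)/\log(1/\gamma)$. Let $\mathcal L_i$ be the set of nonempty words of length at most $L$ that begin an $F^{(i)}$-raster issued from $\mathcal B^{(i)}$. This set is independent of row $i$, and $\mathbb E\#\mathcal L_i\le LK^N$.

Let $G$ be the event $\{A/(1-\gamma)<\theta/\epsilon\}$. Jensen's inequality and (H2) give $\mathbb EA\le aN$, so $\mathbb P(G^c)\le aN\epsilon/I_*$.

Suppose that $G$ holds and $d<\epsilon\theta$. Then there are an orbit and a neuron $i$ with $|V_i(t)-\theta|<\epsilon\theta$ for arbitrarily large $t$. Apply the estimate of section 2.1 first to all coordinates and then to the coordinates $j\ne i$. For all large $s$ we obtain

$$|V_i(s)|\le\frac\theta\epsilon,\qquad\sum_{j\ne i}|V_j(s)|\le\frac{A^{(i)}}{1-\gamma}+\theta.\tag{6}$$

Choose $t$ as above, so large that (6) holds for all $s\ge t-L$. Let $s$ be the last firing time of neuron $i$ in $[t-L,t)$, or $s=t-L$ if there is none. Put $w=\eta[s,t)$.

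Apply Lemma 1 with $V_i'=\theta\eta_i(s)$. By (6), $V'\in\mathcal B^{(i)}$, so $w\in\mathcal L_i$. By (2) and (6),

$$|V_i(t)-U_i(w)|\le\gamma^L\theta/\epsilon\le\epsilon\theta.$$

Hence $U_i(w)$ lies in $\Delta=[\theta-2\epsilon\theta,\theta+2\epsilon\theta]$. This interval is contained in $[I_*,\infty)$ because $2\epsilon\le\gamma$. Independence and (H1) give

$$\begin{aligned}\mathbb P\big(G^c\cup\{d<\epsilon\theta\}\big)&\le\mathbb P(G^c)+\sum_i\sum_w\mathbb P(w\in\mathcal L_i)\,\mathbb P(U_i(w)\in\Delta)\\&\le\frac{aN\epsilon}{I_*}+4\rho\theta\epsilon\,NLK^N\ \le\ CNK^N\epsilon\log(1/\epsilon).\end{aligned}\tag{7}$$

**Item 3.** Put $l=\lfloor n^{1/N}\rfloor-1$ and $\epsilon=\gamma^{l/2}$. If $\epsilon>\gamma/2$, then $n^{1/N}$ is bounded in terms of $\gamma$, and the assertion holds after enlarging $C$.

Otherwise $l\ge1$. Outside the event in (7), we have $d\ge\epsilon\theta$ and $D\le\theta+A/(1-\gamma)\le2\theta/\epsilon$. Thus $\gamma^lD\le2d$, and Theorem 2 gives $\#\Omega\le(l+1)^N\le n$. Finally, $\epsilon\log(1/\epsilon)$ is at most a constant depending on $\gamma$ times $\gamma^{(l+2)/3}$, and $l+2>n^{1/N}$. So (7) gives the result. ∎

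*Proof of Lemma 3.* Call $\kappa\in\{-1,0,1,\dots\}^N$ a *code*. For each code, define sequences $Y(t)$ and $\xi^\kappa(t)$ by $Y(0)=b$ and

$$\xi_i^\kappa(t)=\begin{cases}0&t<\kappa_i,\\1&t=\kappa_i,\\Z(Y_i(t))&t>\kappa_i,\end{cases}\qquad Y_i(t+1)=\gamma(1-\xi_i^\kappa(t))Y_i(t)+J_i(\xi^\kappa(t)).\tag{8}$$

Row $j$ enters only through $Y_j$, and $Y_j$ is not consulted until after time $\kappa_j$. Therefore

$$\xi^\kappa[0,t)\text{ depends only on the rows }j\text{ with }\kappa_j<t.\tag{9}$$

For $t\ge1$ define the deterministic interval

$$\Delta_{i,t}=[\theta-\gamma^t(b_i+1/\rho),\ \theta-\gamma^tb_i]\cap[I_*,\infty).$$

Its length is at most $\gamma^t/\rho$. Let $\mathcal E_\kappa$ be the event that

$$U_i(\xi^\kappa[0,\kappa_i))\in\Delta_{i,\kappa_i}\quad\text{for all }i\text{ with }\kappa_i\ge1.\tag{10}$$

We claim that each raster in $\mathcal R(Q)$ equals $\xi^\kappa$ for some code such that $\mathcal E_\kappa$ occurs. Let $V\in Q$ have raster $\eta$ and first firing times $\tau_i$. Starting from $Y(0)=b$, run the second equation of (8) with $\eta$ in place of $\xi^\kappa$. Then $V_i(t)-Y_i(t)$ equals $\gamma^t(V_i-b_i)\ge0$ for $t\le\tau_i$, and vanishes afterwards. So $Z(Y_i(t))=\eta_i(t)$ for every $t\ne\tau_i$.

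Set $\kappa_i=\tau_i$ if $\tau_i<\infty$ and $Y_i(\tau_i)<\theta$, and set $\kappa_i=-1$ otherwise. Then $(Y,\eta)$ solves (8), so $\eta=\xi^\kappa$. If $t=\kappa_i\ge1$, we have

$$\gamma^tb_i+U_i(\eta[0,t))<\theta\le\gamma^tV_i+U_i(\eta[0,t)).$$

Here $V_i\le b_i+1/\rho$. Also $V_i<\theta$, so $U_i(\eta[0,t))>(1-\gamma^t)\theta\ge I_*$. This gives (10) and proves the claim. Hence

$$\#\mathcal R(Q)\le\sum_\kappa\mathbf 1_{\mathcal E_\kappa}.$$

Now fix $\kappa$ and reveal the rows in an order of nondecreasing $\kappa_i$. When we reach a row $i$ with $\kappa_i\ge1$, (9) shows that the word $\xi^\kappa[0,\kappa_i)$ is already determined. So are the conditions (10) for the earlier rows. By (H1), the condition for row $i$ has conditional probability at most $\gamma^{\kappa_i}$. Thus $\mathbb P(\mathcal E_\kappa)\le\prod_i\gamma^{\max(\kappa_i,0)}$. By Minkowski's inequality,

$$\big(\mathbb E[\#\mathcal R(Q)]^2\big)^{1/2}\le\sum_\kappa\mathbb P(\mathcal E_\kappa)^{1/2}\le\Big(1+\frac1{1-\sqrt\gamma}\Big)^N\le\Big(\frac3{1-\gamma}\Big)^N.\qquad∎$$

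### 4.2 Optimality.

Let $\lambda_*$ be the parameter with $W=0$ and $I_i=I_*$ for all $i$.

**Theorem 5.**

1. *Fix $N$. Suppose that $\lambda$ has a density bounded below by a positive constant near $\lambda_*$. There are $c,c'>0$ such that, for small $\epsilon$ and large $n$,*
$$\mathbb P(d<\epsilon\theta)\ge c\,\epsilon\log(1/\epsilon),\qquad\mathbb P(F\text{ has an orbit of minimal period}>n)\ge e^{-c'n^{1/N}}.$$
2. *The first inequality also holds for the Gaussian synapses of Example 2, for each fixed $N\ge2$.*
3. *For every $N$ there is a law satisfying (H1) and (H2), with $\rho=1/I_*$ and $a=3\theta$, for which $\#\Omega\ge2^{N-1}$ almost surely and*
$$\liminf_{\epsilon\to0}\frac{\mathbb P(d<\epsilon\theta)}{\epsilon\log(1/\epsilon)}\ge\frac{2^{N-2}}{\log(1/\gamma)}.$$

The proof uses a computation for a single neuron.

**Lemma 4.** *Let $N=1$, $W_{11}\in[-\theta,0]$, $\delta>0$ and $0<\epsilon<1$. The set of currents $I\in(I_*,I_*+\delta)$ for which a periodic orbit meets $[\theta,\theta+\epsilon\theta)$ has Lebesgue measure at least*

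$$I_*\epsilon\Big(\frac{\log(1/\epsilon)}{\log(1/\gamma)}-C_\delta\Big),$$

*where $C_\delta$ depends only on $\delta,\gamma,\theta$.*

*Proof of Theorem 5.* **Item 1.** Choose $0<\delta\le\theta$ such that the density is bounded below on the cube of half-side $\delta$ centered at $\lambda_*$. Restrict to $W_{ij}\in[-\delta,0]$ for all $i,j$, and to $I_j\in(I_*-\delta,I_*)$ for $j\ge2$. If the neurons $j\ge2$ start below threshold, they never fire, and neuron $1$ evolves as an isolated neuron. Lemma 4 and Fubini's theorem give the first inequality.

For the second, the parameters $\lambda_k$ of (5) converge to $\lambda_*$. Let $\eta$ be a realizable sequence of $\lambda_k$ with minimal period $\prod_ip_i$. Suppose that every entry of $\lambda-\lambda_k$ has modulus less than $(1-\gamma)d_k/(N+1)$. The potentials $V_i^\eta(t)$ then move by less than $d_k$. All neurons remain of type (a), so $F$ still has an orbit of that period.

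For large $k$, this cube of parameters has probability at least a constant times $\gamma^{(N^2+N)p_N}$. Take the least $k$ with $p_1>n^{1/N}$. Then $\prod_ip_i>n$ and $p_N\le n^{1/N}+O(1)$, which gives the inequality.

**Item 2.** With positive probability, $W_{NN}\ge\theta$ and $W_{Nj}\ge0$ for all $j$. On this event, neuron $N$ fires forever if it fires at time $0$. The other neurons then form a network with weights $(W_{ij})_{i,j<N}$ and currents $W_{iN}$, whose distance to threshold is at least the distance $d$ of the full network. These parameters are independent of row $N$ and have a continuous positive density. So item 1 applies to them.

**Item 3.** Set $W_{jj}=\theta$ and $W_{1j}=2^{1-j}I_*$ for $j\ge2$, and set all other weights to zero. Take independent currents, with $I_1$ uniform on $(0,2I_*)$ and the others uniform on $(0,I_*)$. This is a case of Example 1 with the stated constants.

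Each neuron $j\ge2$ has a silent fixed state $I_j/(1-\gamma)$ and a firing fixed state $\theta+I_j$. So $\#\Omega\ge2^{N-1}$. Put $h=2^{1-N}I_*$. According to the choice of these states, neuron $1$ receives the constant current $I_1+kh$, for any integer $0\le k<2^{N-1}$. The intervals $(I_*-kh,\ I_*-kh+h)$ are disjoint and lie in $(0,2I_*)$. Applying Lemma 4 with $\delta=h$ to each of them gives

$$\mathbb P(d<\epsilon\theta)\ge2^{N-2}\epsilon\Big(\frac{\log(1/\epsilon)}{\log(1/\gamma)}-C_h\Big).\qquad∎$$

*Proof of Lemma 4.* Put $s_t=(1-\gamma^t)/(1-\gamma)$. At $t$ steps after a spike, and up to the next spike, the potential is $u_t=s_tI+\gamma^{t-1}W_{11}$. We have

$$u_t-\theta=s_t(I-c_t),\qquad c_t=\frac{\theta+\gamma^{t-1}|W_{11}|}{s_t}.$$

The sequence $c_t$ decreases to $I_*$, uniformly in $W_{11}\in[-\theta,0]$. For $t\ge2$,

$$c_{t-1}-c_t\ge\theta\Big(\frac1{s_{t-1}}-\frac1{s_t}\Big)\ge(1-\gamma)I_*\gamma^{t-1}.$$

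Choose $t_\delta\ge2$, independent of $W_{11}$, such that $c_{t-1}\le I_*+\delta$ for $t\ge t_\delta$. Consider the integers $t\ge t_\delta$ with $(1-\gamma)\gamma^{t-1}\ge\epsilon$. There are at least $\log(1/\epsilon)/\log(1/\gamma)-C_\delta$ of them.

For each such $t$, the interval $[c_t,c_t+I_*\epsilon)$ is contained in $[c_t,c_{t-1})$. These intervals are therefore disjoint and lie in $(I_*,I_*+\delta)$. For $I$ in the $t$-th one, the neuron fires every $t$ steps, and $0\le u_t-\theta<s_tI_*\epsilon<\epsilon\theta$. ∎

## 5 Discussion

### 5.1 The size of the edge of chaos.

The measure theoretic statement of [2, Th. 3] is that $\mathbb P(d=0)=0$ for laws with a density on a compact set of parameters. Suppose that the density is also bounded. The law is then dominated by a multiple of the uniform law on a cube, which is covered by Example 1. So the bounds of Theorem 4 hold up to a constant factor, with no independence assumption. If the density is moreover bounded below by a positive constant near $\lambda_*$, Theorem 5 gives the exact orders, for fixed $N$:

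$$\mathbb P(d<\epsilon)\asymp\epsilon\log(1/\epsilon)\quad(\epsilon\to0),\qquad-\log\mathbb P(\#\Omega>n)\asymp n^{1/N}\quad(n\to\infty).$$

### 5.2 Random synapses.

For Gaussian synapses of variance $\sigma^2/N$ and zero current, $K$ does not depend on $N$. By Theorem 4 and Markov's inequality, with probability $1-O(N^22^{-N})$,

$$R\le(2K)^N\qquad\text{and}\qquad d\ge\theta(2K)^{-N}.$$

On this event, the number of attractors, their periods and all raster transients from $\mathcal B$ are at most exponential in $N$. This holds for every fixed $\sigma$ and $\gamma$, including the regime that appears chaotic in the simulations of [13] and [2]. Even with this lower bound on $d$, the period estimate of [2] would give only $2^{O(N^2)}$.

We have not optimized $K$. Theorem 5 shows that exponential growth occurs within the class (H1), (H2). We do not prove that it occurs for Gaussian synapses.

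### 5.3 The role of the reset.

Theorem 1 is not a consequence of contraction alone. The Nagumo–Sato neuron [11], in which a spike subtracts a fixed amount from the potential, is a contracted rotation in a suitable parameter range. It has aperiodic spike trains for an uncountable set of parameters [8]. In that model the potential retains a trace of every past spike. In the BMS model each spike erases the past of the neuron that emits it, and this is what Lemmas 2 and 3 use.
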